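# How Far Subsampling Can Accelerate Mean-Shift Clustering: Sharp Bounds for Point-by-Point Algorithms with a Fixed Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic approximation mean-shift of Hyrien and Baran clusters each of $n$ points using small random subsamples, and aims to reproduce the output of the standard mean-shift. We determine how many observations such a point-by-point algorithm must read. We assume a Gaussian kernel with fixed bandwidth and independent data from a positive continuous density on a convex body. The smoothed density is assumed to be multimodal, with nondegenerate critical points.

Exact agreement with mean-shift then requires at least order $n^{3/2}$ reads in total. An error rate $\varepsilon\ge n^{-1/2}$ requires order $\varepsilon^{-2}$ reads per point under a common budget, and order $\varepsilon^{-1}$ on average under an adaptive one. These orders are attained under conditions on the connections between saddles, and their exponents are attained for generic densities.

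Some polynomial saving over $n^2$ is always possible, but it can be arbitrarily small. For every $\theta\in(0,1)$ we construct a truncated mixture of three planar Gaussians for which the optimal cost of exact agreement has order $n^{2-\theta/2}$. All costs count observations read, not arithmetic operations.

**Keywords:** Clustering error rate; Lower bounds; Saddle connection; Stochastic approximation; Subsampling

## 1. INTRODUCTION

Density-based clustering groups observations according to the modes of a density estimate. Mean-shift does so by moving each observation uphill until it settles (Fukunaga and Hostetler 1975, Comaniciu and Meer 2002). Each of its $n$ trajectories consults all $n$ observations, so its cost is quadratic.

Methods for lowering this cost fall into two groups. *Summary-based* methods make a pass over the data and share the result among all trajectories. Examples are series expansions (Greengard and Strain 1991) and grids (Jang and Jiang 2021). *Subsampling* methods let each trajectory consult only a few observations.

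The stochastic approximation mean-shift (SAMS) of Hyrien and Baran (2016) is a subsampling method. Its authors measure error by the proportion of points that SAMS and mean-shift assign to different clusters. In a simulation they report error rates of 0.059 and 0.008 for sampled fractions of 0.1% and 0.4%, and they lower the first figure by reclustering doubtful points. Their convergence theorem holds for any subsample size, but it does not say which critical point is reached. It therefore leaves open what a given error rate must cost, and how much reclustering can save.

In this paper we answer both questions for a Gaussian kernel with fixed bandwidth, under the assumptions of section 2.3. The algorithms considered treat each point in a separate run. They may use any gain coefficients, stopping rules and adaptive sampling schemes. The table gives the optimal order of the number of observations read, for small error rates $\varepsilon$.

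| Density | Common budget per point | Average adaptive budget per point | Total for exact agreement |
|---|---|---|---|
| Satisfying (A.1)–(A.4) | $\min(\varepsilon^{-2},n)$ | $\min(\varepsilon^{-1},n^{1/2})$ | $n^{3/2}$ |
| Example of section 3, $0<\theta<1$ | $\min(\varepsilon^{-2/\theta},n)$ | $\min(\varepsilon^{1-2/\theta},n^{1-\theta/2})$ | $n^{2-\theta/2}$ |

The first row is a lower bound for every density satisfying the basic assumptions (A.1) and (A.2). We also prove a finite-sample lower bound, valid for any kernel, bandwidth and dimension, in terms of the sampling instability of the clustering.

The closest earlier result that we know concerns Monte Carlo multiple testing. Zhang et al. (2019) showed that decisions based on $n$ simulations per test can be recovered from about $\sqrt n$ simulations per test, optimally up to logarithms. Our exponent $3/2$ comes from the same balance between easy and borderline decisions. In their problem an average is compared with a threshold. Here the decision is the limit of a nonlinear iteration that amplifies errors near saddles, and this can change the exponent. Domingos and Hulten (2001) chose subsample sizes so as to match a full-data clustering, and Johndrow et al. (2020) proved lower bounds for subsampling in Markov chain Monte Carlo.

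For modal clustering, Azizyan et al. (2015) and Chen et al. (2017) gave upper bounds on the statistical error, under conditions on the cluster boundaries. They do not consider the cost of reproducing mean-shift. The loss of memory at a strongly contracting saddle, which drives our example, is known from the theory of noisy heteroclinic networks (Bakhtin 2011). We know of no earlier lower bound for subsampled mean-shift.

Section 2 presents the model, the general bounds and the algorithm that gives the upper bounds. Section 3 presents the example, and section 4 discusses the scope of the results. Proofs are in the Appendix.

## 2. THE COST OF REPRODUCING MEAN-SHIFT

### 2.1 Preliminaries

Let $y_1,\dots,y_n\in\mathbb R^p$ be independent with distribution $P$, and let $P_n$ be their empirical distribution. Write $\zeta_i$ for the limit of the standard mean-shift started from $y_i$.

A *subsampling algorithm* consists of $n$ runs. Run $i$ receives $i$, $y_i$ and a random seed. The seed is independent of the data and may be shared among runs. The run reads other observations one at a time, choosing each index from what it has seen, and returns a point $\hat\zeta_i$. Computation is free. This is the local computation model of Rubinfeld et al. (2011), with only reads charged.

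Let $N_i$ be the number of distinct observations, other than $y_i$, read by run $i$. For a tolerance $\tau>0$, put
$$
\bar N=\frac1n\sum_i N_i,\qquad N_{\max}=\max_iN_i,\qquad R=\frac1n\sum_i\mathbf 1\{|\hat\zeta_i-\zeta_i|>\tau\}.
$$
Thus $R$ is the clustering error rate relative to mean-shift, and $n\bar N$ is the total cost.

The trajectories of SAMS form a subsampling algorithm, provided that the bandwidths and inclusion probabilities do not come from a preliminary pass over the data. The number of kernel evaluations made by SAMS is at least $n\bar N$. Clustering one subsample and extending the result by nearest neighbors is also a subsampling algorithm.

### 2.2 A lower bound for any kernel

Let $\zeta_1'$ be the value of $\zeta_1$ after $y_2,\dots,y_n$ have been replaced by independent copies. Define the *instability* $\iota_n=\Pr(|\zeta_1-\zeta_1'|>4\tau)$.

**Theorem 1.** *Let $P$ be arbitrary. Suppose that $\zeta_i=\zeta(y_i;(y_j)_{j\ne i})$ for a measurable function $\zeta$ that is symmetric in the $y_j$. Then every subsampling algorithm satisfies*
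$$
\mathbb E\bar N\ \ge\ \frac n4\,(\iota_n-4\,\mathbb ER).
$$

An algorithm with $\mathbb ER\le\iota_n/8$ therefore saves at most a factor $8/\iota_n$ over $n^2$ reads, even if it knows $P$.

### 2.3 Sharp bounds for the Gaussian kernel

From now on the kernel is Gaussian, with a fixed bandwidth that we rescale to 1. Let $D\subset\mathbb R^p$ be compact and convex with nonempty interior. For a distribution $\nu$ on $D$, put
$$
f_\nu(x)=\int e^{-|x-y|^2/2}\,d\nu(y),\qquad T_\nu(x)=x+\nabla\log f_\nu(x).
$$
Mean-shift iterates $T_{P_n}$, and it converges for every finite data set (Yamasaki and Tanaka 2020). Write $f=f_P$ and $T=T_P$. We assume:

- **(A.1)** $P$ has a continuous positive density on $D$.
- **(A.2)** The critical points of $f$ are nondegenerate, and at least two of them are modes.

The point $T_\nu(x)$ and the Jacobian $\nabla T_\nu(x)$ are the mean and covariance of the distribution proportional to $e^{-|x-y|^2/2}d\nu(y)$. Hence $T_\nu$ takes values in $D$ and has Lipschitz constant at most $(\operatorname{diam}D)^2$. Under (A.1), $T$ is the gradient of a function with positive definite Hessian. It is therefore a diffeomorphism of $\mathbb R^p$ onto an open subset of $D$. Convexity also gives
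$$
\log f\big(x+a(Tx-x)\big)-\log f(x)\ge (a-a^2/2)\,|Tx-x|^2\qquad(0\le a\le1).\tag{1}
$$

Under (A.2) there are finitely many critical points, and by (1) every orbit of $T$ converges to one of them. At a critical point $z$, the matrix $\nabla T(z)$ is symmetric, with positive eigenvalues different from 1. So $z$ has a stable manifold $W^s(z)$ and an unstable manifold $W^u(z)$. We call $z$ a *pass* if exactly one eigenvalue exceeds 1. Some upper bounds use two more assumptions, both automatic when $p=1$:

- **(A.3)** All stable and unstable manifolds of $T$ intersect transversally.
- **(A.4)** No orbit of $T$ connects two distinct passes.

Fix $\alpha\in(0,1/2)$, and fix $\tau$ below one fifth of the smallest distance between critical points of $f$. With probability tending to one, $f_{P_n}$ has one critical point near each of these and no others. In that case, if $R=0$, merging outputs within $2\tau$ of each other returns exactly the mean-shift partition.

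Call an algorithm *$\varepsilon$-accurate* if $\Pr(R\le\varepsilon)\ge1-\alpha$ for every data set in $D^n$. Define
$$
\mathcal A(n,\varepsilon)=\inf\mathbb E\bar N,\qquad \mathcal M(n,\varepsilon)=\inf\mathbb EN_{\max},
$$
where the infima run over $\varepsilon$-accurate subsampling algorithms and the data are drawn from $P$. The case $\varepsilon=0$ is exact agreement. For $\theta\in(0,1]$, put
$$
\delta_\theta=\max(\varepsilon^{1/\theta},\,n^{-1/2}).
$$
All bounds below hold for $n\ge n_0$ and $0\le\varepsilon\le\varepsilon_0$. The positive constants $c,C,n_0,\varepsilon_0$, and those implied by $\asymp$, depend only on $P,\tau,\alpha,\theta$.

**Theorem 2.** *Assume (A.1) and (A.2).*

*(a) $\mathcal A(n,\varepsilon)\ge c\min(\varepsilon^{-1},n^{1/2})$ and $\mathcal M(n,\varepsilon)\ge c\min(\varepsilon^{-2},n)$.*

*(b) For some $\theta\in(0,1]$ depending on $P$,*
$$
\mathcal A(n,\varepsilon)\le C\delta_\theta^{\,\theta-2},\qquad \mathcal M(n,\varepsilon)\le C\delta_\theta^{-2}.\tag{2}
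$$

*(c) Under (A.3), the bounds (2) hold for every $\theta<1$. Under (A.3) and (A.4) they hold for $\theta=1$, and then they match (a).*

**Proposition 1.** *Among continuous positive densities on $D$ with the uniform norm, those for which $f$ has nondegenerate critical points and (A.3) holds form a residual set.*

The lower bounds in Theorems 2 and 3 use accuracy under only two distributions: $P$ and one small exponential tilt of $P$. They do not rely on worst-case data sets.

### 2.4 An algorithm that attains the upper bounds

The algorithm doubles the subsample until the destination of a point can be certified. The certificate uses a graph approximation of the dynamics, a standard device (Osipenko 2007). All runs draw the same subsamples from the shared seed.

Let $l_*$ be the least integer with $2^{l_*}\ge C_2\delta_\theta^{-2}$, and put
$$
\sigma_l=C_1\{(1+|l-l_*|)\,2^{-l}\}^{1/2}.
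$$
Here $C_1,C_2\ge1$ are large constants depending on $D$ and $\alpha$. Fix a finite $\sigma_l$-net of $D$ for each $l$. At stage $l=0,1,\dots$, run $i$ proceeds as follows.

- **Step 1.** If $2^l\ge n$, read all the data and return $\zeta_i$.
- **Step 2.** Draw $2^l$ observations uniformly with replacement, and let $\tilde T_l$ be their mean-shift map. Join net points $a\to a'$ whenever $|\tilde T_l(a)-a'|\le\{2+(\operatorname{diam}D)^2\}\sigma_l$.
- **Step 3.** For $y\in D$, let $Z_l(y)$ be the set of net points that lie on a directed cycle (possibly a loop) reachable from the net point nearest to $y$. Call $y$ *certified* if $\sigma_l\le\tau/2$ and $\operatorname{diam}Z_l(y)\le\tau/2$. If $y_i$ is certified, return a point of $Z_l(y_i)$.
- **Step 4.** If $l\ge l_*$, draw another $2^l$ observations in the same way. If at most a fraction $\varepsilon/2$ of them are uncertified, give up and return $y_i$. In all other cases, go to the next stage.

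This algorithm is $\varepsilon$-accurate for every choice of $\theta$, which affects only its cost. For $\varepsilon=0$ it does not depend on $\theta$.

## 3. AN EXAMPLE WITH NEARLY QUADRATIC COST

Take $a,b>0$ and consider a mixture of three Gaussians in the plane. Their means are $(-a,0)$, $(a,b)$ and $(a,-b)$, their weights are proportional to $2$, $e^{b^2/2}$ and $e^{b^2/2}$, and their common covariance is $\varsigma^2I$. Let $P$ be this mixture conditioned on a disc $D$ that is centered at the origin and has the three means in its interior.

**Theorem 3.** *For every $\theta\in(0,1)$ there are $a,b,\varsigma$ such that $P$ satisfies (A.1) and (A.2), the critical points of $f$ are three modes and two passes, and*
$$
\mathcal A(n,\varepsilon)\asymp\min(\varepsilon^{1-2/\theta},\,n^{1-\theta/2}),\qquad
\mathcal M(n,\varepsilon)\asymp\min(\varepsilon^{-2/\theta},\,n).
$$

The mechanism is as follows. Symmetry forces an orbit to run along the horizontal axis from the first pass to the second, and the second pass separates the upper mode from the lower one. A point at distance $u$ from the stable curve of the first pass arrives at the second pass at a height of order $u^{1/\theta}$. A perturbation of size $t$ can therefore change the labels on a set of probability of order $t^\theta$. Detecting that perturbation takes order $t^{-2}$ observations.

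In particular, suppose that SAMS reads at most $m\le cn$ observations per trajectory. Whatever its tuning, its error rate exceeds $cm^{-\theta/2}$ with probability greater than $\alpha$, under $P$ or under a small tilt of $P$. For $\theta=1/4$, halving this lower bound requires 256 times as many reads, and exact agreement has optimal cost of order $n^{15/8}$.

Combining Theorems 2 and 3 with Proposition 1 identifies the possible exponents.

**Corollary 1.** *Under (A.1) and (A.2), every limit point of $\log\{n\mathcal A(n,0)\}/\log n$ lies in $[3/2,2)$. The limit is $3/2$ for a residual set of such densities. Every value in $[3/2,2)$ is the limit for some such density in the plane.*

## 4. DISCUSSION

Under (A.1)–(A.4), concentrating the sampling effort on doubtful points reduces the cost per point from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$, for $\varepsilon\ge n^{-1/2}$. No subsampling algorithm does better. Nondegenerate critical points alone guarantee no fixed polynomial rate, and a mirror symmetry is enough to produce the slow rates.

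The bounds on $\bar N$ do not cover methods that share a summary of the whole data set or merge trajectories during the computation. They show that some step outside the model is needed to reach exact agreement at a cost below $n^{3/2}$. The bounds on $N_{\max}$ do cover any shared processing of a common subsample.

Our algorithm is meant to show that the lower bounds are sharp, and we make no claim about its running time. The constants are not uniform in $P$, and the critical points in our example approach degeneracy as $\theta\to0$. If (A.3) holds but (A.4) fails, a factor $n^{o(1)}$ in the cost of exact agreement remains undetermined. Bandwidths that shrink with $n$ are covered only by Theorem 1.

## APPENDIX: PROOFS

Let $I$ be uniform on $\{1,\dots,n\}$ and independent of the data and the seed. List the observations other than $y_I$ in the order in which run $I$ first reads them, followed by the unread ones in index order. Call this list $Y_1,\dots,Y_{n-1}$. Each index is determined by the values listed before it. Hence the $Y_j$ are independent draws from the data distribution, independent of $I$, $y_I$ and the seed. The event $\{N_I\le m\}$, and the output on that event, do not depend on $Y_{m+1},\dots,Y_{n-1}$.

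### Proof of Theorem 1

Let $m=\lfloor(n-1)/2\rfloor$. Replace $Y_{m+1},\dots,Y_{n-1}$ by independent copies, and let $\zeta''$ be the new value of $\zeta_I$. On $\{N_I\le m\}$ the output is unchanged, and its joint law with $\zeta''$ equals its joint law with $\zeta_I$. Therefore
$$
\Pr(|\zeta_I-\zeta''|>2\tau)\le\Pr(N_I>m)+2\,\mathbb ER .
$$
By symmetry, this bound applies to any two samples of size $n-1$ that share $m$ observations and are otherwise independent. Given two independent samples, form a third from $m$ observations of each, plus one fresh observation if needed. The triangle inequality gives $\iota_n\le2\Pr(N_I>m)+4\,\mathbb ER$. Finally, $\mathbb E\bar N=\mathbb EN_I\ge(n/2)\Pr(N_I>m)$. ∎

### Reduction to two geometric conditions

Assume (A.1) and (A.2). A *$\sigma$-chain from $x$* for a map $F$ is a sequence with $|x_0-x|\le\sigma$ and $|x_{j+1}-F(x_j)|\le\sigma$ for all $j\ge0$. The map is $T$ unless stated otherwise.

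Around each mode fix an open ball of radius at most $\tau/4$ on which $T$ is a contraction, and call it a *trap*. For some $\sigma_0\in(0,\tau/2]$, no $\sigma_0$-chain can leave a trap. Call $x$ *$\sigma$-stable* if there is one trap that all $\sigma$-chains from $x$ enter. Let $U(\sigma)$ be the set of points of $D$ that are not $\sigma$-stable. These sets are compact and increase with $\sigma$. Since $T$ is Lipschitz,
$$
T(U(\sigma))\subset U(C\sigma).\tag{3}
$$
For small $\sigma$, all $\sigma$-chains from a given compact subset of the basin of a mode enter the trap of that mode.

We use the following two conditions.

- **(U$_\theta$)** $\operatorname{vol}U(\sigma)\le C\sigma^\theta$ for all $\sigma>0$.
- **(L$_\theta$)** There are a unit vector $e$, a constant $c_0>0$, and sets $F_0,F_1$ more than $2\tau$ apart, with the following property. For each small $t>0$ there is a set $S_t$ with $P(S_t)\ge ct^\theta$ such that convergent $c_0t$-chains from points of $S_t$ have their limit in $F_0$ for the map $T$, and in $F_1$ for the map $T(\cdot+te)$.

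For maps, $\|\cdot\|$ denotes the uniform norm on $D$.

**Lemma 1.** *Let $\nu_m$ be the empirical distribution of $m$ independent draws from a distribution $\nu$ on $D$. For all $s\ge0$, with $C$ depending only on $D$,*
$$
\Pr\big\{\|T_{\nu_m}-T_\nu\|>C\sqrt{(1+s)/m}\big\}\le e^{-s}.
$$

*Proof.* We use the standard kernel embedding argument (Gretton et al. 2012). Write $e^{-|x-y|^2/2}=\langle\Phi(x),\Phi(y)\rangle$ in a Hilbert space, where $\Phi(x)$ and its first partial derivatives have norm 1. Let $X$ be the norm of $\int\Phi\,d(\nu_m-\nu)$. Then $X$ bounds $f_{\nu_m}-f_\nu$ and its first partial derivatives. Both $f_{\nu_m}$ and $f_\nu$ are at least $e^{-(\operatorname{diam}D)^2/2}$ on $D$, so $\|T_{\nu_m}-T_\nu\|\le CX$. Now $\mathbb EX\le m^{-1/2}$, and changing one draw changes $X$ by at most $2/m$. The bounded differences inequality completes the proof. ∎

**Lemma 2.** *Condition (L$_\theta$) implies $\mathcal A\ge c\delta_\theta^{\theta-2}$ and $\mathcal M\ge c\delta_\theta^{-2}$.*

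*Proof.* We apply Le Cam's two-point method to a single run. Put $\eta=(1-2\alpha)/7$, $t=C_*\delta_\theta$ and $S=S_t$, where $C_*$ is a large constant. Choose $n_0$ and $\varepsilon_0$ so that $t$ is small. Let $dQ\propto e^{t\,e\cdot y}dP$. Then $T_Q=T(\cdot+te)$ and $dQ/dP=1+O(t)$.

Let the data come from $\nu\in\{P,Q\}$, and let $F$ be $F_0$ or $F_1$ accordingly. Let $G$ be the event that $R\le\varepsilon$ and $\|T_{P_n}-T_\nu\|\le c_0t$. By Lemma 1, $\Pr(G^c)\le\alpha+\eta$ if $C_*$ is large. On $G$, every $y_i\in S$ has $\zeta_i\in F$. Hence
$$
\begin{aligned}
\Pr\{y_I\in S,\ \operatorname{dist}(\hat\zeta_I,F)>\tau\}
&\le\varepsilon+\mathbb E[\mathbf 1_{G^c}P_n(S)]\\
&\le\varepsilon+(\alpha+\eta)\nu(S)+\sqrt{\nu(S)/n}\\
&\le(\alpha+2\eta)\nu(S).
\end{aligned}\tag{4}
$$
The last step holds for large $C_*$, because $\nu(S)\ge cC_*^\theta\max(\varepsilon,1/n)$.

Given $y_I\in S$, the vector $(y_I,Y_1,\dots,Y_m)$ has law $\nu(\cdot\mid S)\otimes\nu^{m}$. Between $P$ and $Q$, each factor has density ratio $1+O(t)$, and so has Kullback–Leibler divergence $O(t^2)$. By Pinsker's inequality, the two laws are within $\eta$ in total variation when $m=\lfloor c/t^2\rfloor<n$ and $c$ is small.

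Consider the event that $N_I\le m$ and $\operatorname{dist}(\hat\zeta_I,F_0)\le\tau$. By (4), its conditional probability is at most $\alpha+2\eta$ under $Q$, and hence at most $\alpha+3\eta$ under $P$. Applying (4) under $P$ gives
$$
\Pr{}_P(N_I>m\mid y_I\in S)\ge1-2\alpha-5\eta=2\eta .
$$
Thus $\mathbb E\bar N\ge2\eta mP(S)\ge c\delta_\theta^{\theta-2}$. Moreover,
$$
2\eta P(S)\le\mathbb E[\mathbf 1\{N_{\max}>m\}P_n(S)]\le\{\Pr(N_{\max}>m)+\eta\}P(S),
$$
so $\mathbb EN_{\max}\ge\eta m$. ∎

**Lemma 3.** *The algorithm of section 2.4 is $\varepsilon$-accurate. Under (U$_\theta$), its costs satisfy the bounds (2).*

*Proof.* Let $\phi_l$ be the fraction of the data set that is uncertified at stage $l$. The test in Step 4 is made only if $2^{l_*}<n$. In that case $\delta_\theta^\theta=\varepsilon$, and $2^{l_*+j}\varepsilon\ge C_22^j$.

*Accuracy.* Fix the data. By Lemma 1 and a union bound, if $C_1$ is large then $\|\tilde T_l-T_{P_n}\|\le\sigma_l$ for all $l$, with probability at least $1-\alpha/2$. On this event, rounding the mean-shift orbit of $y_i$ to the net gives a path in the graph. A vertex visited infinitely often lies in $Z_l(y_i)$ and is within $\sigma_l$ of $\zeta_i$. So all certified outputs are correct.

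The runs that give up all do so at the same stage $l$, and they form a fraction at most $\phi_l$. By Chernoff's bound, the probability of giving up at a stage with $\phi_l>\varepsilon$ is at most $\sum_{j\ge0}\exp(-C_22^j/8)$. This is at most $\alpha/2$ for large $C_2$.

*Cost.* Let the data come from $P$, let $2^l<n$, and put $\xi_l=\|\tilde T_l-T\|$. Every infinite path from the net point nearest to $y$ is a $(C\sigma_l+\xi_l)$-chain from $y$. If $C\sigma_l+\xi_l\le\sigma_0$ and $y\notin U(C\sigma_l+\xi_l)$, then all reachable cycles lie in one trap, and $y$ is certified. Therefore
$$
\phi_l\le C(\sigma_l+\xi_l)^\theta+\omega_n,
$$
where $\omega_n$ is the Kolmogorov distance between the empirical and true laws of $\inf\{\sigma:y_i\in U(\sigma)\}$. Lemma 1, applied twice, and the Dvoretzky–Kiefer–Wolfowitz inequality give, for every $k\ge1$,
$$
(\mathbb E\phi_l^k)^{1/k}\le C(k)\,\sigma_l^\theta.\tag{5}
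$$

Stage $l+1$ costs at most $2^{l+2}$ reads. The runs that continue past stages $l<l_*$ thus contribute at most
$$
C\sum_{l<l_*}2^{l(1-\theta/2)}(1+l_*-l)^{\theta/2}\le C\,2^{l_*(1-\theta/2)}
$$
to $\mathbb E\bar N$, and at most $C2^{l_*}$ to $\mathbb EN_{\max}$.

For $l=l_*+j$, let $H_j$ be the event that the test in Step 4 does not stop the runs. Chernoff's bound and (5) with $k=10/\theta$ give
$$
\Pr(H_j)\le\Pr(\phi_l>\varepsilon/4)+e^{-2^j/12}\le C\,16^{-j}.
$$
By (5) and the Cauchy–Schwarz inequality, $\mathbb E[\phi_l\mathbf 1_{H_j}]\le C\varepsilon4^{-j}$. These stages therefore contribute at most $C2^{l_*}\varepsilon$ to $\mathbb E\bar N$, and at most $C2^{l_*}$ to $\mathbb EN_{\max}$. Since $2^{l_*}\asymp\delta_\theta^{-2}$, the bounds follow. ∎

### Chains near a critical point

Let $z$ be a critical point with $d\ge1$ unstable directions. By the stable manifold theorem there are smooth coordinates $(u,s)\in\mathbb R^d\times\mathbb R^{p-d}$ centered at $z$, with isometric derivative at $z$, in which the local unstable manifold is $\{s=0\}$ and the local stable manifold is $\{u=0\}$. Write $T=(T^u,T^s)$ and $A=\nabla T(z)=\operatorname{diag}(A_u,A_s)$.

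For a small $\kappa>0$, we work in a convex coordinate neighborhood inside $D$ on which $\|\nabla T-A\|\le\kappa$. There
$$
|T^u|\ge\lambda_0|u|,\qquad \|\partial_sT^s\|\le q,\qquad|T^s|\le q|s|,
$$
for constants $q<1<\lambda_0$. Inside this neighborhood define the *box* and the *exit set*
$$
V=\{|u|\le r,\ |s|\le r'\},\qquad K=\{r\le|u|\le2\|A\|r,\ |s|\le r'\}.
$$
For small $\sigma$, a $\sigma$-chain can leave $V$ only by landing in $K$.

The Hessian of $\log f$ at $z$ is $A-I$. We take $r$ and $r'/r$ so small that $f>f(z)$ on $K$ and on the open segments joining $z$ to $K$. The width $r'$ may be reduced later. If $d=1$, we write $\lambda=A_u$ and $K_\pm=K\cap\{\pm u>0\}$.

**Lemma 4.** *Let $z$ be a pass. There is a constant $C_0$ such that, for small $\sigma$, every $\sigma$-chain with $x_0\in V$ and $\pm u(x_0)\ge C_0\sigma$ leaves $V$ through $K_\pm$. Its exit time $k$ satisfies*
$$
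\lambda^k|u(x_0)|\asymp1,\qquad\sum_{j<k}|x_j-z|\le C.
$$

*Proof.* Write $T^u=\Lambda u$, where $\Lambda$ is smooth and $\Lambda(z)=\lambda$. Inside $V$,
$$
u_{j+1}=\Lambda(x_j)u_j+O(\sigma),\qquad|s_{j+1}|\le q|s_j|+O(\sigma).
$$
If $C_0$ is large, then $u_{j+1}/u_j\ge(1+\lambda_0)/2$. This determines the exit side and gives $k\le C\log(1/\sigma)$. It also bounds $\sum_{j<k}|u_j|$ and $\sum_{j<k}\sigma/|u_j|$. Next, $\sum_{j<k}|s_j|\le C+Ck\sigma\le C$. Finally, multiply the relations
$$
u_{j+1}/u_j=\lambda\exp\{O(|x_j-z|+\sigma/|u_j|)\}
$$
over $j<k$, and use $|u_k|\asymp1$. ∎

### Proof of Theorem 2

**(a)** By Lemma 2, it suffices to prove (L$_1$).

As the level decreases through a critical value, the superlevel set of $f$ changes, up to homotopy, by the attachment of one $d$-cell for each critical point at that level with $d$ unstable directions (Milnor 1963, §3). Two modes are eventually joined, and only 1-cells can join components. Hence there is a pass $z$ for which $K_-$ and $K_+$ lie in different components $\Omega_-$ and $\Omega_+$ of $\{f>f(z)\}$.

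Choose a regular value $\ell$ with $f(z)<\ell<\min_Kf$, and put $G_\pm=\Omega_\pm\cap\{f\ge\ell\}$. By (1), $T$ maps each compact set $G_\pm$ into its interior. So for small $\sigma$, a $\sigma$-chain that enters $K_\pm$ stays in $G_\pm$. If it converges, its limit $w$ satisfies $|Tw-w|\le\sigma$, and is therefore within $\tau/2$ of a critical point in $G_\pm$. Let $F_0$ and $F_1$ be the $\tau$-neighborhoods of the sets of critical points in $G_-$ and $G_+$ respectively.

Put $e=\nabla u(z)$. We may assume that $e\cdot\nabla u\ge3/4$ and $|\nabla u|\le2$ in the coordinate neighborhood. Let
$$
S_t=\{-t/4\le u\le-t/8,\ |s|\le r'/2\},
$$
so that $P(S_t)\ge ct$. If $c_0$ is small, Lemma 4 sends every $c_0t$-chain from $S_t$ to $K_-$.

Now let $(x_j)$ be a $c_0t$-chain for $T(\cdot+te)$ from $x\in S_t$. The shifted points $w_j=x_j+te$ satisfy
$$
|w_0-x-te|\le c_0t,\qquad|w_{j+1}-T(w_j)-te|\le c_0t.\tag{6}
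$$
Hence $u(w_0)>0$, and $u(w_{j+1})\ge\lambda_0u(w_j)$ as long as $w_j\in V$. So $(w_j)$ is a $2t$-chain for $T$ that reaches $K_+$. For small $t$, any limit of $(x_j)$ lies in $F_1$. This proves (L$_1$).

**(b)** By Lemma 3, it suffices to prove (U$_\theta$) for some $\theta>0$.

Call $x$ *tame* if $\operatorname{vol}(U(\sigma)\cap W)\le C\sigma^\theta$ for some neighborhood $W$ of $x$ and some $\theta>0$. Modes are tame. By (3), and because $T$ is a diffeomorphism onto its image, $x$ is tame with the same exponent whenever $Tx$ is. Hence $x$ is tame whenever the limit of its orbit is.

We treat the remaining critical points $z$ in decreasing order of $f(z)$. Orbits from $K$ converge to higher critical points. By induction and compactness, $\operatorname{vol}(U(\sigma)\cap K)\le C\sigma^{\theta'}$ for some $\theta'>0$. A point of $V\cap U(\sigma)$ either has $|u|\le r\lambda_0^{-k}$, or is mapped into $K\cap U(C^j\sigma)$ by $T^j$ for some $j\le k$. Therefore
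$$
\operatorname{vol}(U(\sigma)\cap V)\le C\lambda_0^{-k}+C^{k}\sigma^{\theta'}\qquad(k\ge1).
$$
Taking $k$ to be a small multiple of $\log(1/\sigma)$ shows that $z$ is tame. So all points are tame, and compactness of $D$ gives (U$_\theta$).

**(c)** Fix $\theta$ as in the statement. We prove (U$_\theta$) by an induction that keeps track of directions.

For a linear subspace $E$, call a set $S$ *$(E,\eta)$-flat* if $\operatorname{dist}(a-a',E)\le\eta|a-a'|$ for all $a,a'\in S$. For $\eta\le1/2$, the projection of such a set onto $E$ is bi-Lipschitz. Call the pair $(x,E)$ *good* if there are $\eta\in(0,1/2]$ and $C$ such that
$$
\mathcal H^{\dim E}(S)\le C\sigma^\theta
$$
for all $\sigma$ and all $(E,\eta)$-flat Borel sets $S\subset U(\sigma)$ within distance $\eta$ of $x$. Here $\mathcal H$ is Hausdorff measure. We use three facts.

1. Goodness is an open condition on $(x,E)$, as one sees by reducing $\eta$.
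2. If $(Tx,\nabla T(x)E)$ is good, so is $(x,E)$. This follows from (3), because a diffeomorphism is locally bi-Lipschitz and maps sufficiently small and flat sets to flat sets. For the same reason, goodness can be checked in any smooth coordinates.
3. If $(x,E)$ is good and $E\subset E'$, then $(x,E')$ is good. To see this, slice an $(E',\eta)$-flat set by the value of its projection onto $E'\cap E^\perp$. Each slice is $(E,\eta)$-flat, and Fubini's theorem applies to the projection onto $E'$.

We claim that $(z,E^u)$ is good for every critical point $z$, where $E^u$ is the unstable space at $z$.

Suppose that the claim holds at $z$. Let $x\in W^s(z)$, and let $E$ be transversal to $W^s(z)$ at $x$. Choose $E_0\subset E$ complementary to the tangent space of $W^s(z)$. The inclination lemma gives $\nabla T^k(x)E_0\to E^u$ (Palis and de Melo 1982, Ch. 2, §7). Facts 1–3 then show that $(x,E)$ is good. In particular, once the claim is proved, taking $E=\mathbb R^p$ and using compactness gives (U$_\theta$).

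The claim is clear at modes, where $E^u=\{0\}$. We treat the other critical points in decreasing order of $f(z)$.

*Case $\theta<1$ or $d\ge2$.* Choose $\kappa$ so small that $L=\|A\|+\kappa$ and $J=(1-2\kappa)^d\det A_u$ satisfy $L^\theta<J$. Let $K_0=K\cap\{s=0\}$, which is a subset of $W^u(z)$. By (A.3) and the induction hypothesis, $(w,E^u)$ is good, in the coordinates $(u,s)$, for every $w\in K_0$. By compactness there is $\eta_1>0$ such that every $(E^u,\eta_1)$-flat subset of $U(\sigma)$ within $\eta_1$ of $K_0$ has measure at most $C\sigma^\theta$.

Let $S\subset U(\sigma)$ be $(E^u,\eta)$-flat and within $\eta$ of $z$. Let $S_k$ consist of its points that first leave $V$ at time $k$. Points that never leave have $u=0$, and $S$ contains at most one of them.

For two points of $S_k$, let $(\Delta u_j,\Delta s_j)$ be the difference of their $j$th iterates. Up to time $k$ these iterates have $|s|\le\eta$, and $\partial_uT^s$ vanishes on $\{s=0\}$. As long as $|\Delta s_j|\le|\Delta u_j|$, it follows that
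$$
|\Delta u_{j+1}-A_u\Delta u_j|\le2\kappa|\Delta u_j|,\qquad
|\Delta s_{j+1}|\le q|\Delta s_j|+C\eta|\Delta u_j|.
$$
For small $\kappa$ the first inequality gives $|\Delta u_{j+1}|\ge|\Delta u_j|$. By induction, $|\Delta s_j|\le C'\eta|\Delta u_j|$ for all $j\le k$. So if $\eta$ is small, $T^kS_k$ is $(E^u,\eta_1)$-flat and lies within $\eta_1$ of $K_0$.

The first inequality also gives $|A_u^{-1}\Delta u_{j+1}|\ge(1-2\kappa)|\Delta u_j|$. Each step therefore multiplies the volume of the projection onto $E^u$ by at least $J$.

If $\sigma L^k$ is below a small constant, every $\sigma$-chain from $x\in S_k$ stays within $C\sigma L^j$ of $T^jx$ for $j\le k$. Then $T^kS_k\subset U(C\sigma L^k)$, and so
$$
\mathcal H^d(S_k)\le CJ^{-k}(\sigma L^k)^\theta .
$$
For larger $\sigma L^k$ the same bound holds because $\mathcal H^d(T^kS_k)\le C$. Since $L^\theta<J$, summing over $k$ proves the claim.

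*Case $\theta=1$ and $d=1$.* By (A.3), orbits in $W^u(z)\setminus\{z\}$ converge to modes or passes, and (A.4) excludes passes. Each segment $K_\pm\cap\{s=0\}$ is connected, so it lies in the basin of a single mode. After reducing $r'$, so does $K_\pm$. By Lemma 4, $U(\sigma)\subset\{|u|\le C\sigma\}$ near $z$. An $(E^u,\eta)$-flat subset of this slab has length at most $C\sigma$. ∎

### Proof of Proposition 1

We follow the usual proof of the Kupka–Smale theorem, checking that perturbations of the density are rich enough. We use the parametric transversality theorem, a consequence of Smale (1965), in the following form. Suppose that a smooth map $\Psi(g,x)$ between Banach spaces has a separable zero set, and that at each zero its derivative is onto and $\partial_x\Psi$ is Fredholm. Then, for a residual set of $g$, the map $\partial_x\Psi$ is onto at every zero.

The derivative of $T_g$ with respect to the density $g$, in the direction $\gamma\in C(D)$, is $\nabla(f_\gamma/f_g)$. It vanishes for $\gamma=g$, so the constraint $\int g=1$ loses no variations.

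Let $x_j\in D$, with $x_0$ at positive distance from the other points, and let the vectors $\ell_j$ satisfy $\sum|\ell_j|<\infty$. Then
$$
\sum_j\ell_j\cdot\nabla(f_\gamma/f_g)(x_j)=0\ \text{ for all }\gamma\quad\Longrightarrow\quad\ell_0=0.\tag{7}
$$
Indeed, $\varphi\mapsto\sum_j\ell_j\cdot\nabla(\varphi/f_g)(x_j)$ is a compactly supported distribution whose convolution with the Gaussian vanishes on $D$. This convolution is analytic, so it vanishes everywhere. Taking Fourier transforms shows that the distribution is zero. Testing it near $x_0$ gives (7).

Apply the theorem first to $T_g(x)-x$, using (7) with a single point. It shows that the open set of densities with nondegenerate critical points is dense.

On that set, consider $\Psi(g,(x_j))=(x_{j+1}-T_gx_j)_{j\in\mathbb Z}$, acting on bounded sequences. By (1), each zero is an orbit that converges to critical points at both ends, so the zero set is separable. At a constant orbit, $\partial_x\Psi$ is invertible by hyperbolicity.

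At any other orbit we use the Fredholm alternative for exponential dichotomies (Palmer 1988, Beyn and Kleinkauf 1997). It states that $\partial_x\Psi$ is Fredholm, and that its range is the annihilator of the bounded solutions of $\ell_{j-1}=\nabla T_g(x_j)^{\top}\ell_j$. These solutions decay exponentially, and a nonzero one exists exactly when the stable and unstable manifolds are not transversal along the orbit.

A nonzero solution has $\ell_0\ne0$, and $x_0$ is isolated in the orbit by (1). So (7) shows that the full derivative of $\Psi$ is onto. A second application of the theorem gives (A.3) on a residual set. ∎

### Proof of Theorem 3

Write $x=(v,h)$, and call the line $h=0$ the axis.

*Step 1: critical points on the axis when $\varsigma=0$.* In this case
$$
f(x)\propto e^{-|x|^2/2}\{e^{-av}+e^{av}\cosh(bh)\},\qquad T(x)=\big(a(2\pi-1),\ b\pi\tanh(bh)\big),
$$
where $\pi=\pi(x)\in(0,1)$ is defined by $\operatorname{logit}\pi=2av+\log\cosh(bh)$.

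For $a>1$, let $\beta_*\in(0,1)$ solve $\operatorname{artanh}\beta_*=a^2\beta_*$. Put $b^2=2a^{-2/\theta}$. As $a\downarrow1$ we have $\beta_*\to0$ and $a^2=1+O(\beta_*^2)$. We may therefore fix $a$ so that
$$
1<2/b^2<1+\beta_*.\tag{8}
$$

On the axis, $T$ acts as $v\mapsto a\tanh(av)$. Its fixed points are $z_0=(-a\beta_*,0)$, $z_1=(0,0)$ and $z_2=(a\beta_*,0)$. The horizontal eigenvalue is $a^2$ at $z_1$ and is less than 1 at the other two points. The vertical eigenvalues are $b^2(1-\beta_*)/2$, $b^2/2$ and $b^2(1+\beta_*)/2$ respectively.

By (8), $z_0$ is a mode, $z_1$ is a horizontally unstable pass, and $z_2$ is a vertically unstable pass. The eigenvalues $\lambda>1>\mu$ at $z_1$ satisfy
$$
\mu=\lambda^{-1/\theta}.\tag{9}
$$

*Step 2: critical points off the axis when $\varsigma=0$.* For $h>0$, put $\beta=\tanh(bh)$ and $\ell=\log\cosh(bh)$. The vertical fixed point equation reads $\pi=\Pi(\ell)$, where $\Pi=\operatorname{artanh}(\beta)/(b^2\beta)$. Since $d\beta/d\ell=(1-\beta^2)/\beta$,
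$$
b^2\,\Pi'(\ell)=\sum_{k\ge0}\frac{2\beta^{2k}}{(2k+1)(2k+3)}.
$$
So $\Pi$ is increasing and convex, with $\Pi(0)=b^{-2}>1/2$. Eliminating $v$ and $h$ leaves the equation
$$
\operatorname{logit}\pi-2a^2(2\pi-1)-\Pi^{-1}(\pi)=0,\qquad b^{-2}<\pi<1 .
$$
The left side is strictly convex. It is negative at $b^{-2}$ by (8), and it tends to infinity as $\pi\to1$. It therefore has exactly one zero, and that zero is simple.

The elimination is nonsingular because $\Pi'>0$. Hence there is exactly one critical point $z_+$ with $h>0$, and it is nondegenerate. Let $z_-$ be its mirror image. The maximum of $f$ on the axis is attained at the pass $z_2$, so the global maximum lies off the axis. Thus $z_\pm$ are modes.

*Step 3: smoothing.* Let $b$ vary in a small compact interval around the value above, on which (8) holds. As $\varsigma\to0$, the function $f$ and its derivatives converge uniformly on $D$ and in $b$. For small $\varsigma$, the five critical points therefore persist with their types, and no others appear. By symmetry, $z_0,z_1,z_2$ stay on the axis.

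The ratio $\log\lambda/\log(1/\mu)$ is continuous in $b$, and it is strictly monotone in $b$ when $\varsigma=0$. By the intermediate value theorem we can choose $\varsigma>0$ and $b$ so that (9) holds exactly.

When $\varsigma=0$, the horizontal component of $T$ is at least $a\tanh(av)$, and so it exceeds $a\beta_*/2$ on $D\cap\{v\ge a\beta_*/2\}$. For small $\varsigma$ this set therefore remains invariant. It has $z_2$ in its interior and contains neither $z_0$ nor $z_1$.

*Step 4: passage from $z_1$ to $z_2$.* The vertical component of $T$ is odd in $h$ and has positive derivative in $h$. It therefore equals $M(x)h$, where $M$ is smooth and positive and $M(z_1)=\mu$.

Take a box $V_2$ at $z_2$ with $u=h$. Orbits from its exit set $K_\pm$ keep the sign of $h$, stay in the invariant set of Step 3, and have $f>f(z_2)$. They therefore converge to $z_\pm$.

Take a box $V_1$ at $z_1$ with $s=h$, and with $u$ increasing to the right. Points of the axis to the left of $z_1$ converge to $z_0$, and those to the right converge to $z_2$. Reduce the width $r'$ of $V_1$ so that its exit set $K_-$ lies in the basin of $z_0$, and some iterate $T^{k_0}$ maps its exit set $K_+$ into the interior of $V_2$.

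Consider a $\sigma$-chain with $x_0\in V_1$ and $u_0\ge C_0\sigma$, where $\sigma$ is small. Let $k$ be its exit time from $V_1$, and put $k'=k+k_0$, so that $x_{k'}\in V_2$. Write $h_{j+1}=M(x_j)h_j+\epsilon_j$, where $|\epsilon_j|\le\sigma$. Then
$$
h_{k'}=\Gamma h_0+\sum_{j<k'}\Gamma_j\epsilon_j,\qquad
\Gamma=\prod_{i<k'}M(x_i),\qquad\Gamma_j=\prod_{j<i<k'}M(x_i).\tag{10}
$$
Lemma 4 and (9) give $\Gamma\asymp\mu^k\asymp u_0^{1/\theta}$. The $\Gamma_j$ are positive and $\Gamma_{k'-1}=1$. Since $M\le q$ on $V_1$, we also have $\sum_j\Gamma_j\le C$.

*Step 5: condition (U$_\theta$).* As in the proof of Theorem 2(b), it suffices to bound the area of $U(\sigma)$ near the two passes. Near $z_2$, Lemma 4 gives $U(\sigma)\subset\{|h|\le C\sigma\}$.

Near $z_1$, points with $u\le-C\sigma$ are $\sigma$-stable. Now suppose that $u>0$ and $|h|u^{1/\theta}\ge C_3\sigma$, with $C_3$ large. Then $u$ and $|h|$ are both at least $C_3\sigma$, so any $\sigma$-chain from this point has $u_0/u\asymp1$ and $h_0/h\asymp1$. By (10), $h_{k'}$ has the sign of $h$ and $|h_{k'}|\ge C_0\sigma$. Lemma 4 at $z_2$ shows that the point is $\sigma$-stable.

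Because $\theta<1$, the remaining points near $z_1$ have area at most
$$
C\sigma+C\int_{-r'}^{r'}(\sigma/|h|)^\theta\,dh\le C\sigma^\theta .
$$

*Step 6: condition (L$_\theta$).* Take $e=(0,1)$, and let $F_0$ and $F_1$ be the balls of radius $\tau$ around $z_-$ and $z_+$. For a small constant $c_1$, put
$$
S_t=\{x\in V_1:\ (c_1t)^\theta\le u\le2(c_1t)^\theta,\ -r'/2\le h\le-r'/4\}.
$$
Then $P(S_t)\ge ct^\theta$. Since $t=o(t^\theta)$, formula (10) applies to every $2t$-chain from $S_t$ when $t$ is small. It gives
$$
-Cc_1t\le\Gamma h_0\le-c_1t/C,
$$
with $C$ independent of $c_1$. Fix $c_1<1/(2C)$, and then fix $c_0\le1/2$ much smaller than $c_1$.

A $c_0t$-chain for $T$ has $h_{k'}\le-c_1t/C+Cc_0t\le-C_0c_0t$. By Lemma 4 it ends in the trap of $z_-$.

For a $c_0t$-chain for $T(\cdot+te)$, consider the shifted chain in (6). It is a $2t$-chain for $T$ with $\epsilon_j\ge t/2$ for all $j$. Hence $h_{k'}\ge t/2-Cc_1t>0$, and $h_{j+1}\ge\lambda_0h_j$ for as long as the chain then remains in $V_2$. The shifted chain therefore leaves $V_2$ through $K_+$ and ends in the trap of $z_+$. Any limit of the original chain lies in $F_1$.

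Both conditions hold, and Lemmas 2 and 3 complete the proof. ∎
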